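# Oracle Complexity of Primal-Dual Learning in Markov Potential Games with Shared Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A primal-dual method for a Markov potential game (MPG) with shared constraints posts prices, calls a solver for the resulting unconstrained game, and outputs a lottery over the answers. We ask how many calls are needed for this lottery to be an $\epsilon$-Nash equilibrium. With one constraint the answer is $\Theta(\log(1/\epsilon))$. With a fixed number $m\ge2$ of constraints it is $\Theta(\epsilon^{-(m-1)})$, and the lower bound holds for identical interest games solved by best-response dynamics. Warm starts remove the exponential dependence on $m$. If the solver never lowers the potential of its starting policy, $\widetilde O(m^3\epsilon^{-2})$ calls suffice. If it gains at least as much as the best unilateral deviation, $\widetilde O(m^2\epsilon^{-1})$ calls suffice. Both rates are optimal up to logarithmic factors, already for $m=O(\log(1/\epsilon))$.

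## Introduction

In multi-agent reinforcement learning, agents often share limits on energy, bandwidth or risk. Pricing these resources turns a constrained MPG into an unconstrained one, for which many solvers exist. Feng, Dorothy, and Fu (2025) use this to reduce the first problem to the second. Their primal step is an arbitrary Nash equilibrium (NE) oracle, their dual step is projected descent, and their output is a weighted lottery over $O(\epsilon^{-2})$ oracle answers. They leave better choices of steps and weights to future work.

We study the limits of this reduction over *all* rules for choosing prices and weights. With one agent, the oracle returns a subgradient of the convex dual function, so cutting planes need only $O(m\log(1/\epsilon))$ calls. An MPG also has a convex dual function, but the oracle returns only an equilibrium, which need not maximize the potential. Our contributions are as follows.

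First, we determine the number of calls for every fixed $m$. It is $\Theta(\log(1/\epsilon))$ for $m=1$ and $\Theta(\epsilon^{-(m-1)})$ for $m\ge2$. The upper bound never uses the potential, so in the worst case the potential gives no advantage.

Second, we show that the potential becomes useful when the solver can be started from an earlier answer. One algorithm, with two subroutines, attains the rates $\epsilon^{-2}$ and $\epsilon^{-1}$ for two natural classes of solvers, with polynomial dependence on $m$.

Third, we prove lower bounds $\Omega(\epsilon^{-2+2/m})$ and $\Omega(\epsilon^{-1+1/m})$ for these classes. For logarithmically many constraints, our lower bounds match the upper bounds up to logarithmic factors.

## Related Work

**Constrained Markov games.** Chen, Ma, and Zhou (2022) use dual descent to find correlated equilibria. Das et al. (2025) apply it to an NE oracle to obtain nonstationary solutions. Alatur et al. (2024) show that strong duality can fail in constrained MPGs and use constrained best responses instead. Other direct methods appear in Jordan, Barakat, and He (2024) and Jordan and Kamgarpour (2025). We know of no earlier lower bound on the number of NE oracle calls in this setting.

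**Dual methods.** Mixing two policies that are optimal at one price goes back to Beutler and Ross (1985). Gladin et al. (2023) apply cutting planes to the single-agent dual. Our warm-start algorithm borrows from column generation (Dantzig and Wolfe 1960), level methods (Lemaréchal, Nemirovskii, and Nesterov 1995) and accuracy certificates (Nemirovski, Onn, and Rothblum 2010). Unlike the usual dual methods, it never has an upper bound on the dual function.

**Fixed points and price adjustment.** We rely on the query theory of Brouwer fixed points (Hirsch, Papadimitriou, and Vavasis 1989; Chen and Teng 2007; Chen and Deng 2008; Babichenko 2016). The closest precedent for our first lower bound is Papadimitriou and Yannakakis (2010), who use this theory to rule out fast price adjustment in exchange economies. Our agents share a single payoff that is affine in the prices, so the difficulty must come from which equilibrium the solver selects.

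## Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. Vector inequalities, minima and positive parts are coordinatewise. Throughout, $0<\epsilon\le1$.

**MPGs with shared constraints.** Consider a finite discounted game with $N$ agents and stationary product policies $\pi$. Values are normalized so that rewards satisfy $V_{r_i}(\pi)\in[0,1]$ and costs satisfy $V_c(\pi)\in[0,1]^m$. For thresholds $\alpha\in[0,1]^m$, the *slack* is $g(\pi)=\alpha-V_c(\pi)$.

The potential $\phi$ changes by the same amount as $V_{r_i}$ when agent $i$ alone changes policy. Its range therefore has length at most $N$. We use the Slater condition of Feng, Dorothy, and Fu (2025) in vector form.

**Assumption 1.** There is $u\in(0,1]$ such that, for every $i$ and $\pi_{-i}$, some $\pi_i$ satisfies $g(\pi_i,\pi_{-i})\ge u\mathbf 1$.

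For a price $\lambda\ge0$, define the Lagrangian and the regrets by
$$L(\pi,\lambda)=\phi(\pi)+\langle\lambda,g(\pi)\rangle,\qquad R_i(\pi,\lambda)=\max_{\pi_i'}L((\pi_i',\pi_{-i}),\lambda)-L(\pi,\lambda),$$
and let $R=\max_iR_i$. The normalization and Assumption 1 give
$$|R(\pi,\lambda)-R(\pi,\lambda')|\le\|\lambda-\lambda'\|_1,\qquad R_i(\pi,\lambda)+\langle\lambda,g(\pi)\rangle\ge u\|\lambda\|_1-1.\tag{1}$$

**Learning objective.** A *lottery* $p$ is a finitely supported distribution over product policies, drawn publicly before play. Write $\bar g=\mathbb E_pg(\pi)$. A deviation of agent $i$ chooses a replacement policy for each draw. It is *permissible* if the resulting expected slack is nonnegative. Let $D_i(p)$ be the largest expected gain from a permissible deviation.

The lottery is an **$\epsilon$-NE** if $\bar g\ge-\epsilon\mathbf 1$ and $D_i(p)\le\epsilon$ for all $i$. It is *feasible* if $\bar g\ge0$. This is the usual constrained NE of the game whose state records the draw.

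**Lemma 1.** For every $\lambda\ge0$, we have $D_i(p)\le\mathbb E_pR_i(\pi,\lambda)+\langle\lambda,\bar g\rangle$. In a one-state game, equality holds for some $\lambda\ge0$.

*Proof.* Adding $\langle\lambda,\text{expected slack}\rangle$ to the value of a permissible deviation does not decrease it. Maximizing separately in each draw gives the inequality. With one state, $D_i(p)$ is the value of a feasible bounded linear program in the mixed actions, and the right side is its Lagrangian dual function. □

**Oracles.** Fix a default policy $\pi^0$. A call specifies a price $\lambda\ge0$ and a start $\hat\pi$, which is either $\pi^0$ or an earlier answer. The answer is a policy $\pi$ with $R(\pi,\lambda)\le\eta$, together with its values and $\phi(\pi)-\phi(\pi^0)$. The last quantity is a sum of $N$ unilateral value differences, so $\phi$ need not be known in advance. We distinguish three nested classes.

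- A **plain** oracle promises nothing further.
- A **monotone** oracle guarantees $L(\pi,\lambda)\ge L(\hat\pi,\lambda)$. Exact policy gradient with small steps has this property (Leonardos et al. 2022).
- A **greedy** oracle guarantees $L(\pi,\lambda)\ge L(\hat\pi,\lambda)+(R(\hat\pi,\lambda)-\eta)_+$.

*Best-response dynamics* repeatedly makes the most profitable unilateral deviation, with fixed tie-breaking among deterministic policies, until $R\le\eta$. It is the exact form of Nash-CA (Song, Mei, and Bai 2022). Run from $\hat\pi$, it is a greedy oracle. Restarted from $\pi^0$ at every call, it is a plain oracle.

A **price method** makes adaptive, possibly random, calls and outputs a lottery over $\pi^0$ and the answers. Only calls are counted.

## Price-Based Algorithms

In this section, we give one algorithm for plain oracles and one for warm starts.

**Algorithm 1: Bisection of prices**

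1. Set $\delta=\epsilon/(2m)$. Let $M$ be the least power of two with $(M-1)\delta\ge3/u$. Start with the cube $[-\delta,(M-1)\delta]^m$ and the standard triangulation of its $\delta$-grid.
2. To query a vertex $v$, call the oracle once at price $v_+$ and store the answer $\pi_v$. Let $\hat g$ be the piecewise linear interpolation of $g(\pi_v)$, and put $H(\lambda)=\min\{\lambda,\hat g(\lambda)\}$.
3. Split the current cube into $2^m$ equal cubes and query all vertices on their boundaries. Unless $H$ vanishes on one of these boundaries, keep a cube on which $H$ has nonzero Brouwer degree. Repeat until a zero is found or the cube has side $\delta$.
4. Write a zero of $H$ in barycentric coordinates as $\sum_vp_vv$. Output $\pi_v$ with probability $p_v$.

**Compare with Chen and Deng (2008).** The subdivision follows their fixed point search. We interpolate the full slack vectors, which makes the output exactly feasible although the answers are discontinuous in the price.

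For warm starts, set
$$\Lambda=4/u,\qquad \tau=u\epsilon/4,\qquad \Delta=\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}.$$
Let $\mathcal K$ consist of $\pi^0$ and all answers received so far, and define
$$\ell_\pi(\lambda)=\phi(\pi)+\langle\lambda,g(\pi)-\tau\mathbf 1\rangle,\qquad F=\max_{\pi\in\mathcal K}\ell_\pi,\qquad F_*=\min_\Delta F.$$
These objects are updated after every call.

**Algorithm 2: Level raising, with parameter $\zeta$**

1. Begin an epoch by setting $h=F_*+\zeta$.
2. Let $\lambda$ be the centroid of $\{\lambda'\in\Delta:F(\lambda')\le h\}$. Run a probe at $\lambda$, obtaining a lottery $p$.
3. If $F(\lambda)\le h$ still holds, output $p$.
4. If $F_*<h-\zeta/2$, go to line 2. Otherwise go to line 1.

**Greedy probe** ($\zeta=\epsilon/4$). Choose a lottery $p$ on $\mathcal K$ that maximizes $\min_{\lambda'\in\Delta}\mathbb E_p\ell_\pi(\lambda')$. Since $\Delta$ has $m+1$ vertices, we can take a support of size at most $m+1$. Call the oracle at $\lambda$ from each policy in the support.

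**Monotone probe** ($\zeta=u^2\epsilon^2/(5000m)$). Make calls at prices $\lambda_t\in\Delta$, each started from a policy attaining $F(\lambda_t)$. For the answer $\pi_t$, put $G_t=g(\pi_t)-\tau\mathbf 1+\lambda_t-\lambda$. Choose the prices and weights $p_t$ by cutting planes (Lemma 7) so that
$$\sum_tp_t\langle G_t,\lambda_t-\lambda'\rangle\le\zeta\qquad\text{for all }\lambda'\in\Delta.\tag{2}$$
The lottery draws $\pi_t$ with probability $p_t$.

## Theoretical Guarantees

In this section, we state the upper and lower bounds.

**Theorem 1.** Let Assumption 1 hold and let $\eta\le\epsilon/4$. A feasible $\epsilon$-NE is found:

(a) with a plain oracle, by Algorithm 1, in at most $3\log_2(14/(u\epsilon))$ calls if $m=1$ and $6m(28m/(u\epsilon))^{m-1}$ calls if $m\ge2$;

(b) with a monotone oracle, by Algorithm 2, in $\widetilde O\big(m^3(N+1/u)/(u\epsilon)^2\big)$ calls;

(c) with a greedy oracle, by Algorithm 2, in $\widetilde O\big(m^2(N+1/u)/\epsilon\big)$ calls.

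**Theorem 2.** A price method that finds an $\epsilon$-NE with probability at least $2/3$ needs the following numbers of calls in the worst case.

| Oracle | $m=1$ | Fixed $m\ge2$ | Growing $m$ |
|---|---|---|---|
| Plain | $\Omega(\log\frac1\epsilon)$ | $\Omega(\epsilon^{-(m-1)})$ | $2^{\Omega(m)}$ for some $\epsilon=\Theta(m^{-3})$ |
| Monotone | $\Omega(\log\frac1\epsilon)$ | $\Omega(\epsilon^{-2+2/m})$ | $\widetilde\Omega(\epsilon^{-2})$ for some $m=O(\log\frac1\epsilon)$ |
| Greedy | $\Omega(\log\frac1\epsilon)$ | $\Omega(\epsilon^{-1+1/m})$ | $\widetilde\Omega(\epsilon^{-1})$ for some $m=O(\log\frac1\epsilon)$ |

These bounds hold with $\eta=0$ and $u=1/2$, for one-state identical interest games with $m+1$ agents and $\mathrm{poly}(m,1/\epsilon)$ actions per agent. In the first and third rows, the oracle is best-response dynamics.

**Compare with Feng, Dorothy, and Fu (2025).** For their single constraint, Theorem 1 replaces $O(\epsilon^{-2})$ calls by $O(\log(1/\epsilon))$. Our gap $D_i(p)$ is at least their expected value gap, since a deviation that is permissible in every draw is permissible on average. Theorem 2 concerns our gap, which applies the same constraint to the lottery and to the deviator. For $m\ge4$, it shows that no steps or weights reach an $\epsilon$-NE in $O(\epsilon^{-2})$ plain calls.

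Their Theorem 2 also asserts that $\mathbb E(V_c-\alpha)_+$ is small. This cannot hold for every oracle, which is why we require feasibility on average. Take one agent, two actions with $r=c\in\{0,1\}$, threshold $1/2$, and deterministic answers. If the costly action is drawn with probability $q$, their gap is $1/2-q$ and their violation is $q/2$. One of the two is at least $1/6$.

## Proof of Theorem 2

Step I recalls a search problem. Step II shows that an equilibrium lottery solves it. Steps III and IV construct the games, and Step V chooses the parameters.

**Step I: Discrete fixed points.** A *field* is a map $f:[n]^m\to\{0,\pm e_1,\dots,\pm e_m\}$, $n\ge2$, with two properties: $z+f(z)\in[n]^m$, and points at $\ell_\infty$-distance at most one never have opposite nonzero values. Every field has a zero (Chen and Deng 2008). Let $Q_m(n)$ be the randomized query complexity of finding one with probability $2/3$. We use three facts.

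- $Q_1(n)=\Omega(\log n)$, because a unique zero can have $n$ positions and each query has three outcomes.
- $Q_m(n)=\Omega(n^{m-1})$ for fixed $m\ge2$ (Chen and Teng 2007).
- $Q_m(n_0)=2^{\Omega(m)}$ for an absolute constant $n_0$.

The third follows from Babichenko (2016), who gives absolute constants $L_0,\epsilon_0>0$ such that finding $y$ with $\|A(y)-y\|_\infty\le\epsilon_0$ takes $2^{\Omega(m)}$ randomized queries. Here $A$ is a self-map of $[0,1]^m$ that is $L_0$-Lipschitz in $\ell_\infty$. On a grid of mesh at most $\epsilon_0/(L_0+1)$, label these points by $0$. Label every other point by a signed coordinate in which the displacement exceeds $\epsilon_0$. The labeling is a field.

**Step II: An equilibrium must contain a zero.** Our games have one state, a common reward $r$, agents $0,\dots,m$, and $\alpha=\mathbf 1/2$. We specify an action profile by its affine function $L=r+\langle\lambda,g\rangle$. This defines valid data whenever $r\in[0,1]$ and $\|g\|_\infty\le1/2$. For an integer $M\ge2$ and a number $\kappa>0$, put
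$$\theta=50m\epsilon,\qquad\delta=\frac1{4mM},\qquad x=\lambda/\delta.$$
Both constructions use the following profiles.

- A **void** profile has $L=\|\lambda\|_1/2$. Every agent has an extra action that makes any profile void, so Assumption 1 holds with $u=1/2$.
- A **pause** has $L=1/4+\|\lambda\|_1/2$. Agent 0 can change any pause into a lock.
- A **lock** has a site $z\in[M]^m$, a direction $d\in\{0,\pm e_1,\dots,\pm e_m\}$, slack $-\kappa d$, and reward at least $1/2-\kappa/4$.
- Whenever $\sigma=\pm1$ and $z+\sigma e_j\in[M]^m$, agent 0 can change a lock at $z$ into a **trade**, with
$$L(\text{trade})=L(\text{lock})+\theta\big(\sigma(x_j-z_j)-2/3\big).\tag{3}$$

Trades let agent 0 move slack between draws that were priced differently.

**Lemma 2.** Suppose that $8m\theta\le\kappa\le1/64$ and:

(i) every lock has $z+d\in[M]^m$, and locks whose sites are at $\ell_\infty$-distance at most one never have opposite nonzero directions;

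(ii) every lock with $d=-e_j$ has $\kappa\delta(z_j-1)\ge\theta$.

Then every $\epsilon$-NE supported on locks and pauses contains a lock with $d=0$.

*Proof.* Lemma 1 gives $\lambda\ge0$ with $\mathbb ER_0+\langle\lambda,\bar g\rangle\le\epsilon$. By (1), $\|\lambda\|_1\le2+2\epsilon\le3$. Thus $\mathbb ER_0+\langle\lambda,\bar g+\epsilon\mathbf 1\rangle\le4\epsilon$. All summands are nonnegative, so
$$\mathbb ER_0\le4\epsilon,\qquad\lambda_j\bar g_j\le4\epsilon\quad\text{for all }j.\tag{4}$$
Put $\omega=\epsilon/\theta=1/(50m)$, and note that $\omega\kappa\ge8m\epsilon$.

Let $y$ be the projection of $x$ onto $[1,M]^m$. Call a lock *near* if $\|z-y\|_\infty<1$ and *far* otherwise. A far lock has an available trade with $\sigma(x_j-z_j)\ge1$, so its regret is at least $\theta/3$. By (4), the mass $b$ of far locks is at most $12\omega$.

Next we bound the mass $w$ of pauses. If $\|\lambda\|_1\le1/4$, a pause has regret at least $1/2-\kappa/2-3/8\ge1/9$, so $w\le36\epsilon$. Otherwise some $\lambda_j>1/(4m)=M\delta$. Every near lock then has $z_j=M$, and hence $g_j\ge0$ by (i). Therefore
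$$w/2-\kappa b\le\bar g_j\le16m\epsilon\le2\omega\kappa.$$
In both cases $w/2\le14\omega\kappa$, and in particular $w\le\omega$. Writing $\bar d=\mathbb E[d;\ \text{near}]$, we obtain
$$\|\bar g+\kappa\bar d\|_\infty\le\kappa b+w/2\le26\omega\kappa.$$

Suppose that no lock in the support has $d=0$. Near sites are at mutual distance at most one, so their directions do not cancel. Hence $\|\bar d\|_1=1-b-w\ge1-13\omega$, and some $j$ has $|\bar d_j|\ge37\omega$.

If $\bar d_j>0$, then $\bar g_j\le-11\omega\kappa<-\epsilon$, which is impossible in an $\epsilon$-NE. If $\bar d_j<0$, then $\bar g_j\ge11\omega\kappa$, and some near lock has $d=-e_j$. For this lock $y_j>z_j-1\ge1$, so $x_j\ge y_j$, and (ii) gives $\kappa\lambda_j>\theta$. Thus $\lambda_j\bar g_j>11\epsilon$, contradicting (4). □

**Step III: A game for best-response dynamics.** Fix a field $f$ on $[n]^m$ and an integer $T\ge1$. Take
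$$M=n,\qquad\kappa=\theta/\delta=200m^2n\epsilon,\qquad\text{and assume }32(m+1)T\kappa\le1.\tag{5}$$
Each agent $i$ chooses a stamp $k_i\in\{0,\dots,T\}$. Agent $j\ge1$ also chooses $z_j\in[n]$. Agent 0 also chooses a mode $(\mathrm{lock},q)$, $(\mathrm{pause},q)$ or $(j,\sigma)$. The checksum $q\in\mathbb Z_n$ is *correct* if $q\equiv\sum_jz_j\pmod n$.

A profile with equal stamps, pause mode and a correct checksum is a pause. The other non-void profiles have *rank* $\sum_ik_i$ and
$$L=1/2+15\kappa\cdot\text{rank}+\theta\psi(x),$$
where $\psi$ is defined as follows.

- **Lock:** the stamps are equal, and the mode is lock with a correct checksum. Set $d=f(z)$ and $\psi=-\langle f(z),x\rangle$.
- **Trade:** the stamps are equal, the mode is $(j,\sigma)$, and $z+\sigma e_j\in[n]^m$. Then $\psi$ is determined by (3).
- **Update:** the mode is of the form $(j,\sigma)$, all stamps lie in $\{k_0,k_0+1\}$, and $J=\{l:k_l=k_0+1\}$ is nonempty. Set $\psi=\frac1{mn}\sum_{l\in J}(z_lx_l-z_l^2/2)$.

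These profiles have $|\theta\psi(0)|\le\kappa$ and $\|g\|_\infty\le2\kappa$. By (5), their rewards lie in $[0,1]$. The hypotheses of Lemma 2 follow from (5) and the definition of a field.

**Lemma 3.** From a lock or pause with stamp $k<T$, best-response dynamics stops at a lock or pause with stamp at most $k+1$. Its run depends on $f$ only at the initial and final sites.

*Proof.* Void profiles are strictly worse than pauses. Any move by an agent $j\ge1$ from a lock or pause gives a void profile, because it breaks the stamps or the checksum. If $\|\lambda\|_1>3$, pauses are the only maximizers of $L$, and the dynamics reaches one in at most one move.

Let $\|\lambda\|_1\le3$. Then $|\theta\psi(x)|\le7\kappa$, so among ranked profiles a higher rank gives a strictly higher $L$. Agent 0's best initial option is the pause, the lock or a trade at the current site, since its other non-void moves lower the stamp. In the first two cases the dynamics stops.

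After a trade, $L$ is at least the value of a pause. The dynamics therefore raises the rank whenever it can. First, agents $1,\dots,m$ raise their stamps one at a time. Each chooses $z_l$ to maximize $z_lx_l-z_l^2/2$, that is, a point of $[n]$ nearest to $x_l$. These moves do not depend on $f$.

Agent 0 then raises its stamp. Every available trade now has $\sigma(x_j-z_j)\le1/2$, so by (3) agent 0 chooses the lock. No improving move remains. □

**Step IV: A game for a monotone oracle.** A monotone oracle need not collect the gain of a trade. We exploit this by shrinking the slacks and placing $f$ in a small region of prices. Take
$$\kappa=16m\theta=800m^2\epsilon,\qquad\text{and assume }64n\kappa\le1,\quad2\kappa^2nT\le1.\tag{6}$$
Let $M$ be the largest integer at most $1/\kappa$ with the parity of $n$. Then $M\ge1/(2\kappa)\ge32n$.

Let $z^\circ=\frac{M+1}2\mathbf 1$, and translate $f$ onto the *core* $\|z-z^\circ\|_\infty\le(n-1)/2$. In the core, the only allowed direction is $f(z)$. Outside it, allow every $-\sigma e_j$ with $\sigma(z_j-z_j^\circ)=\|z-z^\circ\|_\infty$.

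Every agent names a stamp $k\in\{0,\dots,T\}$ and a direction $d$. Agent $j\ge1$ also names $z_j\in[M]$. Agent 0 also names a checksum modulo $M$ and chooses lock, pause or a trade. The profile is void unless all agents agree on $(k,d)$, the checksum is correct, $d$ is allowed at $z$, and any chosen trade is available. Trades obey (3), and locks have
$$L=1/2+\kappa\delta\big(nk-\langle d,x-z^\circ\rangle\big).\tag{7}$$
Since $\delta\le\kappa/2$, lock rewards lie in $[1/2-\kappa/4,\,3/4+\kappa/4]$. A trade changes the reward by at most $\theta(M+1)\le1/8$ and the slack by $\theta/\delta\le1/4$. The data are therefore valid.

**Lemma 4.** This game satisfies the hypotheses of Lemma 2. It has an exact monotone oracle that, from a lock or pause with stamp $k<T$, returns a lock or pause with stamp $k+1$ and reads at most one value of $f$.

*Proof.* Allowed directions never leave the grid. Suppose that $-\sigma e_j$ is allowed at a site outside the core. Any site $z'$ within distance one has $\sigma(z_j'-z_j^\circ)\ge(n-1)/2>0$. At $z'$, the direction $\sigma e_j$ either leaves the core or, outside the core, points away from $z^\circ$. It is not allowed in either case. This proves (i). If $d=-e_j$, then $z_j-1\ge(M-n)/2\ge M/4$, and $\kappa\delta M/4=\theta$. This proves (ii).

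Given $x$, the oracle takes a nearest site $z$, breaking ties away from $z^\circ$. In the core it takes $d=f(z)$. Outside the core it takes $d=-\sigma e_j$, where $\sigma(x_j-z_j^\circ)=\|x-z^\circ\|_\infty$. This direction is allowed because $|z_l-z_l^\circ|$ is the same nondecreasing function of $|x_l-z_l^\circ|$ for every $l$.

If $z$ is in the core, then $\|x-z^\circ\|_\infty\le n/2$. In both cases, therefore,
$$-\langle d,x-z^\circ\rangle\ge\|x-z^\circ\|_\infty-n.$$
By (7), the lock $(k+1,z,d)$ is at least as good as every lock with stamp $k$. The oracle returns the better of this lock and its pause, so it is monotone. Its answer is an NE, because trades are worse than the lock and all remaining deviations are void. From any other start, the oracle can return a global maximizer of $L$. □

**Step V: Choosing the parameters.** In both games, let $\pi^0$ be a pause with stamp zero at site $\mathbf 1$, with $d=e_1$ in Step IV. By Lemmas 3 and 4, any $K\le T$ calls can be simulated with $K+1$ queries to $f$, and all answers are locks or pauses. By Lemma 2, a successful method finds a zero of $f$. Hence every successful method needs
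$$K\ge\min\{T,\ Q_m(n)-1\}.$$
For restarted dynamics, $T=1$ supports any number of calls, and $K\ge Q_m(n)-1$.

For an absolute constant $c_0>0$, condition (5) holds when $nT\le c_0/(m^3\epsilon)$. Condition (6) holds when $n\le c_0/(m^2\epsilon)$ and $nT\le c_0/(m^4\epsilon^2)$.

For fixed $m$, the plain row follows from $n=\Theta(1/\epsilon)$. For fixed $m\ge2$, take $T=n^{m-1}$, with $n=\Theta(\epsilon^{-2/m})$ in the monotone row and $n=\Theta(\epsilon^{-1/m})$ in the greedy row. For $m=1$, take $n=T=\Theta(\epsilon^{-1/2})$ in these two rows.

For the last column, take $n=n_0$. The plain row uses $\epsilon=c_0/(n_0m^3)$. In the other rows, choose $m=O(\log(1/\epsilon))$ with $Q_m(n_0)>\epsilon^{-2}$, and take $T$ as large as permitted. □

## Conclusion

We determined the number of NE oracle calls that a price method needs for every fixed number of shared constraints. The cost is exponential in that number for a plain oracle and polynomial with warm starts. The lower bounds concern lotteries over oracle answers and do not apply to direct methods. For fixed $m$, the exact exponent remains open for greedy oracles when $m\ge2$ and for monotone oracles when $m\ge3$.

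## Appendix A: Proof of Theorem 1(a)

A point $\lambda\ge0$ of the cube has barycentric form $\sum_vp_vv$, where $v\ge0$ and $\|v-\lambda\|_1\le m\delta=\epsilon/2$. By (1),
$$\langle\lambda,\hat g(\lambda)\rangle\ge u\|\lambda\|_1-1-\eta-\epsilon/2\ge u\|\lambda\|_1-2.$$
Consider the homotopy $H_s(\lambda)=\min\{\lambda,(1-s)\hat g(\lambda)+s\mathbf 1\}$ for $s\in[0,1]$. A zero of $H_s$ satisfies $\lambda\ge0$ and $(1-s)\langle\lambda,\hat g(\lambda)\rangle+s\|\lambda\|_1=0$. Hence $\|\lambda\|_1<3/u$, so no zero lies on the boundary of the initial cube. The map $H_1$ vanishes only at the origin and is the identity near it. Thus $H$ has degree one.

Degree is additive and is determined by boundary values. Each round therefore finds a zero or a subcube of nonzero degree. In the last cube all vertices have been queried, and $H$ has a zero.

At a zero, $\lambda\ge0$, $\bar g=\hat g(\lambda)\ge0$ and $\langle\lambda,\bar g\rangle=0$. Lemma 1 and (1) give $D_i(p)\le\eta+\epsilon/2\le\epsilon$.

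Splitting a cube of side $k\delta$ uses at most $3m(k+1)^{m-1}$ calls. Summing over $k=M,M/2,\dots,2$ gives at most $3\log_2M$ calls for $m=1$ and $6m(2M)^{m-1}$ otherwise. Finally, $M\le14m/(u\epsilon)$. □

## Appendix B: Proof of Theorem 1(b) and (c)

We first give a stopping certificate, then verify it for both probes, and finally count the calls.

**Lemma 5.** A lottery $p$ is a feasible $\epsilon$-NE if some $\lambda\in\Delta$ satisfies
$$\mathbb E_pR(\pi,\lambda)+\max_{\lambda'\in\Delta}\langle\bar g-\tau\mathbf 1,\lambda-\lambda'\rangle\le\epsilon/2.\tag{8}$$

*Proof.* Let $\nu=\max_j(\tau-\bar g_j)_+$. The maximum in (8) equals $\langle\lambda,\bar g-\tau\mathbf 1\rangle+\Lambda\nu$. By (1), $(u-\tau)\|\lambda\|_1\le1+\epsilon/2$, so $\|\lambda\|_1\le2/u$.

Since $R\ge0$, inequality (8) gives $(\Lambda-2/u)\nu\le\epsilon/2$. Thus $\nu\le\tau$ and $\bar g\ge0$. Lemma 1 now gives $D_i(p)\le\epsilon/2+\tau\|\lambda\|_1\le\epsilon$. □

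**Lemma 6.** If Algorithm 2 outputs $p$ after a probe at $\lambda$, then (8) holds.

*Proof.* Let $v$ be the value of $F_*$ before the probe. Since $F_*$ never decreases, after the probe we have $F(\lambda)\le h\le v+\zeta$.

For the greedy probe, the minimax theorem gives $v=\min_{\lambda'\in\Delta}\mathbb E_p\ell_\pi(\lambda')$. The oracle guarantee gives
$$v+\zeta\ge F(\lambda)\ge\mathbb E_p\big[\ell_\pi(\lambda)+R(\pi,\lambda)\big]-\eta.$$
This implies (8), since $\zeta+\eta\le\epsilon/2$.

For the monotone probe, the choice of start gives $\ell_{\pi_t}(\lambda_t)\ge v$. Let $s^2=\sum_tp_t\|\lambda_t-\lambda\|_2^2$. Applying (2) with $\lambda'=\lambda$ yields
$$v+\zeta\ge\sum_tp_t\ell_{\pi_t}(\lambda)=\sum_tp_t\big[\ell_{\pi_t}(\lambda_t)-\langle G_t,\lambda_t-\lambda\rangle\big]+s^2\ge v-\zeta+s^2.$$
Hence $s\le\sqrt{2\zeta}=u\epsilon/(50\sqrt m)$. For any $\lambda'\in\Delta$,
$$\langle\bar g-\tau\mathbf 1,\lambda-\lambda'\rangle=\sum_tp_t\Big[\langle G_t,\lambda_t-\lambda'\rangle-\big\langle g(\pi_t)-\tau\mathbf 1+\lambda_t-\lambda',\ \lambda_t-\lambda\big\rangle\Big]\le\zeta+(2\sqrt m+2\Lambda)s.$$
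Also, (1) gives $\mathbb E_pR(\pi,\lambda)\le\eta+\sqrt m\,s$. The left side of (8) is therefore at most $\eta+\zeta+11\sqrt m\,s/u\le\epsilon/2$. □

We use the theorem of Grünbaum (1960): a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The next lemma is the standard accuracy certificate argument.

**Lemma 7.** Condition (2) can be met with $O(m\log(48/(u^2\zeta)))$ calls.

*Proof.* Each function $\langle G_t,\cdot\rangle$ varies by at most $(2+\Lambda)2\Lambda\le W:=48/u^2$ on $\Delta$. Starting from $\Delta$, query the centroid $\lambda_t$ of the current body and keep the halfspace $\langle G_t,\lambda_t-\lambda'\rangle\ge0$. If $G_t=0$, that answer alone satisfies (2).

After the stated number of calls, the volume is below $(\zeta/W)^m\operatorname{vol}\Delta$. If some $\lambda'\in\Delta$ had $\langle G_t,\lambda_t-\lambda'\rangle>\zeta$ for all $t$, the body would still contain $\lambda'+(\zeta/W)(\Delta-\lambda')$, contradicting the volume bound. The minimax theorem now supplies the weights. □

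It remains to count the probes. A probe that does not end the algorithm adds an affine function exceeding $h$ at the centroid. It therefore multiplies the volume of $\{\lambda'\in\Delta:F(\lambda')\le h\}$ by at most $1-1/e$.

The function $F$ is $2$-Lipschitz in $\ell_1$, and $\Delta$ has $\ell_1$-diameter at most $8/u$. While $F_*<h-\zeta/2$, this sublevel set thus contains a copy of $\Delta$ scaled by $u\zeta/32$. Each epoch consequently has $O(m\log(32/(u\zeta)))$ probes.

A completed epoch raises $F_*$ by at least $\zeta/2$, and always $\min\phi-8/u\le F_*\le F(0)\le\max\phi$. There are therefore $O((N+1/u)/\zeta)$ epochs. A greedy probe uses at most $m+1$ calls, and a monotone probe uses $\widetilde O(m)$. Substituting the two values of $\zeta$ proves (b) and (c). □
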